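# Approximation Error as Sampling Error: Confidence Bands for Random Weight ReLU Sieves without Undersmoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference with a sieve estimator ordinarily requires its approximation error to be negligible, corrected, or bounded. We show that random weight neural networks allow another treatment. The total error of the ridge estimator is asymptotically a sum of independent centered terms, one for each observation and one for each neuron. Its covariance is estimated by writing ridge regression as least squares with $K$ extra rows and applying the heteroskedasticity-robust formula to all rows.

We consider ReLU$^m$ neurons with weights uniform on the sphere and ridge penalty $K^{-r}$, $0\le r<(2m+1)/d$. The design density is smooth and positive, the errors are subexponential, and the loss is smoothly trimmed near the boundary. The regression function has Sobolev smoothness above an explicit threshold, which cannot be lowered. A multiplier bootstrap then gives honest confidence bands on interior sets, simultaneously for all widths $n^\delta\le K\le n^{1-\delta}$, with probability taken over both the data and the hidden layer. Coverage is asymptotically exact under a mild nondegeneracy condition. The results include widths at which approximation error dominates, widths chosen by any data-driven rule, and noiseless data.

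## 1 Introduction

A random weight neural network (RWNN) draws $K$ hidden units at random and fits only their output coefficients. Ballarin, Gonon and Grigoryeva (2026), henceforth BGG, analyze it as a sieve. They show that the feature covariance matrix degenerates as $K$ grows, and that ridge estimates of functionals can nevertheless be asymptotically normal. Their limit theory conditions on the hidden layer. It gives inference on the regression function only when the approximation and ridge biases are negligible. They leave open the treatment of these biases, bootstrap validity, uniform bands, and data-driven tuning.

Bias is the usual obstacle in nonparametric inference. At the tuning that minimizes mean squared error, it is as large as the standard error. One may undersmooth (Belloni et al., 2015; Kang, 2021), account for an estimate of the bias (Hall and Horowitz, 2013; Calonico et al., 2018), or enlarge the band (Chen et al., 2025). Bands for kernel ridge regression face the same problem (Singh and Vijaykumar, 2023).

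An RWNN differs from these estimators because its approximation error is random. We prove that this error is centered to first order, at every interior point and every polynomial width. It therefore belongs in the standard error, and it can be estimated from a single fit.

The closest earlier work studies the variability caused by random features. Guignard et al. (2021) estimate the variance across hidden layers from an ensemble, but do not show that the remaining bias is negligible. Yao et al. (2023) resample random Fourier features, building on the bootstrap for sketched least squares of Lopes et al. (2018). Their validity theorem concerns the entries of the kernel matrix, and their treatment of regression is numerical. Jacot et al. (2020) relate the mean of a Gaussian random feature predictor to kernel ridge regression. Bach (2017) and Rudi and Rosasco (2017) bound the error in $L^2$. None of these results gives the law of the error around the true regression function.

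### 1.1 Preview of contributions

All results below are for the model of Section 2.

First, Theorem 3.1 linearizes the total error $\widehat h_K(x)-h(x)$ in the observations and the neurons jointly. The expansion is uniform in $x$ and $K$, and it contains no bias term. Its terms are consistently estimated by the scores of the augmented least squares regression.

Second, Theorem 4.1 gives bootstrap confidence bands that hold simultaneously over points and widths. They remain valid when the width is chosen by cross-validation or by any other rule. In contrast, Proposition 4.3 shows that intervals which omit the neuron terms have coverage tending to zero at small widths, whenever $h$ is curved at the point of interest.

Third, the smoothness requirement is sharp. With noise of fixed size and the best width, the band has the optimal length for the threshold smoothness class, up to a factor $n^\varepsilon$. Below the threshold, coverage fails.

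The main difficulty is the mean of the error. If $N$ is the effective dimension, operator norm bounds control second-order terms at a point only when $K\gg N^2$. We need to allow $K=N^{1+c}$ for any $c>0$. The additional information comes from symmetry. Rotating the neurons does not change their law, so a change of evaluation point can be transferred to the design density, where it is a smooth perturbation. This resembles the characterization of pseudodifferential operators by their smoothness under a group action (Taylor, 1997). The resolvent identities we use are standard in random matrix theory (Erdős and Yau, 2017).

Sections 2–4 give the model and the results, and Section 5 concludes. Proofs are in Appendices A–D.

### 1.2 Notation

Probabilities refer to the joint law of the data and the hidden layer. Constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$, $K$, $h$ or the noise level.

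An event is *overwhelming* if, for every $D$, its probability is at least $1-n^{-D}$ for large $n$. We write $A\prec B$, or $A=O_\prec(B)$, if $|A|\le n^\varepsilon B$ is overwhelming for every $\varepsilon>0$. We also use this notation for deterministic quantities. The uniform probability measure on $\mathbb S^d$ is $\pi$, and $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$.

## 2 Model and random weight neural network sieves

### 2.1 Regression model

Fix integers $d,m\ge1$ and constants $M\ge1$ and $\delta\in(0,1/2)$. Put
$$s=m+\frac{d+1}{2}.$$

**Assumption 1 (Data).** The pairs $(X_i,Y_i)$ are i.i.d. and
$$Y_i=h(X_i)+\sigma e_i .$$
The noise level $\sigma\in[0,1]$ is unknown and may depend on $n$. The regressors have a positive $C^\infty$ density on $\mathcal X=[-1,1]^d$. Almost surely,
$$\mathbb E[e_i\mid X_i]=0,\qquad \mathbb E[e_i^2\mid X_i]\ge 1/M,\qquad \mathbb E[\exp(|e_i|/M)\mid X_i]\le2 .$$

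**Assumption 2 (Trimming).** The weight $\tau:\mathbb R^d\to[0,1]$ has compact support in the interior of $\mathcal X$, and $\tau^{1/j}\in C^\infty$ for every integer $j\ge1$. It is positive on a nonempty compact set $\mathcal X_0$.

The usual cutoffs built from $\exp(-1/t)$ satisfy this assumption and may equal one on most of $\mathcal X$. Inference takes place on $\mathcal X_0$, which may be a single point.

**Assumption 3 (Network).** The parameters $\theta_k=(A_k,B_k)$ are i.i.d. with law $\pi$ and independent of the data. The features are
$$g_K(x)=\big((A_k^\top x+B_k)_+^m\big)_{k\le K}.$$
The width ranges over a nonempty set of integers $\mathcal K\subset[n^\delta,n^{1-\delta}]$. The ridge penalty is $\lambda=K^{-r}$, for a fixed $0\le r<(2m+1)/d$.

This range of $r$ contains the polynomial ridge regime of BGG.

**Assumption 4 (Smoothness).** We have $\|h\|_{H^p(\mathcal X)}\le M$ for a fixed
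$$p>p_r:=s\,\frac{2+r}{1+r}.$$

As $r$ varies, $p_r$ ranges over $(s+d/2,\,2s]$.

### 2.2 The estimator and its scores

The estimator is $\widehat h_K(x)=g_K(x)^\top\widehat\beta_K$, where
$$\widehat\Gamma_K=\frac1n\sum_{i}\tau(X_i)g_K(X_i)g_K(X_i)^\top+\lambda I,\qquad
\widehat\beta_K=\widehat\Gamma_K^{-1}\frac1n\sum_i\tau(X_i)g_K(X_i)Y_i .$$

As in Theil and Goldberger (1961), this is least squares with $K$ pseudo-observations. The $k$th has response zero and regressor $\sqrt\lambda$ times the $k$th unit vector. Up to sign, the scores of the augmented regression for the prediction at $x$ are
$$\widehat\xi_i(K,x)=\frac{\tau(X_i)}n\{Y_i-\widehat h_K(X_i)\}\,g_K(x)^\top\widehat\Gamma_K^{-1}g_K(X_i),\qquad i\le n,$$
$$\widehat\xi_{n+k}(K,x)=\lambda\,\widehat\beta_{K,k}\,\big[\widehat\Gamma_K^{-1}g_K(x)\big]_k,\qquad k\le K.$$
Scores with $k>K$ are set to zero.

The variance estimator of White (1980), applied to all $n+K$ rows, is
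$$\widehat V_K(x)=\sum_{j\le n+K}\widehat\xi_j(K,x)^2 .$$
The sum over $j\le n$ alone, denoted $\widehat V_K^{\rm obs}(x)$, is the trimmed version of the ridge-adjusted variance estimator of BGG, divided by $n$.

## 3 Linearization in observations and neurons

Define
$$\eta=\frac\lambda K,\qquad b=\eta^{1/(2s)},\qquad N=b^{-d},\qquad
\Sigma_K^2=N\Big(\frac{\sigma^2}n+\frac\eta K\Big).$$
Here $b$ acts as a bandwidth and $N$ as an effective dimension. The restriction on $r$ says that $N\le n^{-c}K$. This is the sublinear effective dimension found by BGG, and it makes the influence of each neuron small.

For $\sigma=1$, the two terms of $\Sigma_K^2$ balance at
$$K_*=n^{1/(2+r)}.$$

**Theorem 3.1 (Linearization without a bias term).** Let Assumptions 1–4 hold. There are $c>0$ and centered random variables $\xi_j=\xi_j(K,x)$, $j\le n+K$, such that $\xi_i$ depends only on $(X_i,Y_i)$ and $\xi_{n+k}$ depends only on $\theta_k$. They have the following properties, uniformly in $K\in\mathcal K$ and $x\in\mathcal X_0$.

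(i) The error and the scores satisfy
$$\Big|\widehat h_K(x)-h(x)-\sum_j\xi_j\Big|+\Big(\sum_j(\widehat\xi_j-\xi_j)^2\Big)^{1/2}\prec n^{-c}\,\Sigma_K .$$

(ii) The variances $V^{\rm obs}=\sum_{i\le n}\mathbb E\xi_i^2$ and $V^{\rm neu}=\sum_{k\le K}\mathbb E\xi_{n+k}^2$ satisfy
$$V^{\rm obs}\asymp\frac{\sigma^2N}n,\qquad V^{\rm neu}\prec\frac{\eta N}K .$$
If $\max_{|\alpha|=m+1}|\partial^\alpha h(x)|\ge1/M$, then also $\eta N/K\prec V^{\rm neu}$.

(iii) For large $n$, $|\xi_i|\le n^{-c}\Sigma_K|e_i|$ and $|\xi_{n+k}|\le n^{-c}\Sigma_K$.

Given the hidden layer, $\sum_k\xi_{n+k}$ is the leading part of the conditional bias. Unconditionally, it is a sum of independent centered variables. The pseudo-observations estimate its terms one by one.

## 4 Inference at every polynomial width

### 4.1 Confidence bands

Fix $\alpha\in(0,1)$. Let $\omega_j$ be independent standard normal multipliers. Let $\widehat q$ be the $(1-\alpha)$-quantile, given the data and the hidden layer, of
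$$\sup_{K\in\mathcal K,\;x\in\mathcal X_0}\frac{\big|\sum_j\omega_j\widehat\xi_j(K,x)\big|}{\widehat V_K(x)^{1/2}},$$
where $0/0=0$. To cover degenerate cases, such as noiseless data from a linear function, define the margin
$$\widehat\Delta_K(x)=\frac{\{\lambda\, g_K(x)^\top\widehat\Gamma_K^{-1}g_K(x)\}^{1/2}}{K\log n}.$$

**Assumption 5 (Nondegeneracy).** At least one of the following holds:

(a) at every point of $\mathcal X_0$, some partial derivative of $h$ of order $m+1$ has absolute value at least $1/M$;

(b) $\sigma^2K^{2+r}\ge n/\log n$ for all $K\in\mathcal K$.

Condition (a) places no restriction on the width or the noise level. Condition (b) places none on $h$, and for $\sigma=1$ it includes $K\asymp K_*$.

**Theorem 4.1 (Simultaneous bands).** Let Assumptions 1–4 hold.

(i) Uniformly over all $h$ and $\sigma$ allowed by these assumptions,
$$\mathbb P\Big(|\widehat h_K(x)-h(x)|\le\widehat q\,\widehat V_K(x)^{1/2}+\widehat\Delta_K(x)\ \text{ for all }K\in\mathcal K,\ x\in\mathcal X_0\Big)\ge1-\alpha-Cn^{-c}.$$

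(ii) If Assumption 5 also holds, no margin is needed and coverage is asymptotically exact:
$$\mathbb P\Big(|\widehat h_K(x)-h(x)|\le\widehat q\,\widehat V_K(x)^{1/2}\ \text{ for all }K\in\mathcal K,\ x\in\mathcal X_0\Big)=1-\alpha+O(n^{-c}).$$

(iii) The half-length of either band is $O_\prec(\Sigma_K)$, uniformly in $K$ and $x$.

**Corollary 4.2 (Data-driven width).** Let Assumptions 1–4 hold. For any rule $\widehat K\in\mathcal K$ that depends on the data and the hidden layer, the band in Theorem 4.1(i) at $\widehat K$ covers $h$ on $\mathcal X_0$ with probability at least $1-\alpha-Cn^{-c}$.

Suppose also that $\sigma=1$, that $\mathcal K$ contains a width of order $K_*$, and that $\widehat K$ minimizes the maximal length of the band. Then this length is
$$O_\prec\big(n^{-1/2+d/(4p_r)}\big).$$

### 4.2 Sharpness

**Proposition 4.3.**

(i) Let Assumptions 1–4 and 5(a) hold, and fix $x\in\mathcal X_0$ and $\varepsilon>0$. Along any sequence of widths with $\sigma^2K^{2+r}\le n^{1-\varepsilon}$, the interval $\widehat h_K(x)\pm z\,\widehat V_K^{\rm obs}(x)^{1/2}$ has coverage tending to zero, for every fixed $z$.

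(ii) Let Assumptions 1–3 hold with standard normal errors, $\sigma=1$, and a width $K\asymp K_*$ in $\mathcal K$. If $d/2<p<p_r$, there are functions $h_n$ with $\|h_n\|_{H^p}\le M$ for which the coverage of the band in Theorem 4.1(i) tends to zero.

Part (i) is consistent with BGG, whose bias conditions exclude such widths. Part (ii) uses the classical two-point lower bound $n^{-1/2+d/(4p)}$ for the length of honest intervals over an $H^p$ ball (compare Low, 1997). For every $p\in(s+d/2,2s]$ and $\varepsilon>0$, Corollary 4.2 attains this length up to a factor $n^\varepsilon$ with a suitable $r$.

## 5 Conclusion

For the RWNN sieves considered here, approximation error does not have to be small for inference to be valid. It is asymptotically centered, and the rows that encode the ridge penalty measure its variance. A single bootstrap therefore accounts for noise, finite width, and the selection of the width.

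The guarantee averages over the hidden layer and makes no claim for a fixed draw. It requires more smoothness than the source condition of BGG. We have not treated the untrimmed loss, boundary points, penalties with $r\ge(2m+1)/d$, other activations, or other weight distributions.

## Appendix A. The ridge resolvent

### A.1 Reduction to the sphere

Let $\langle x\rangle=(1+|x|^2)^{1/2}$. Replace each input $x$ by $(x,1)/\langle x\rangle\in\mathbb S^d$. Divide $Y_i$, $e_i$ and $h$ by $\langle\cdot\rangle^m$, and multiply $\tau$ by $\langle\cdot\rangle^{2m}$. The features become $(\theta\cdot x)_+^m$, and $\widehat\beta_K$ does not change. The error and the scores at $x$ are divided by $\langle x\rangle^m$.

We keep the old names. Extend $\tau$ by zero, and extend $h$ to an element of $H^p(\mathbb S^d)$ of bounded norm. Let $\rho$ be the density of $X$ relative to $\pi$, and put $\mu=\tau\rho\,\pi$.

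Define $Sv(x)=\int(\theta\cdot x)_+^m v(\theta)\,\pi(d\theta)$. Theorem 2.3 of Liu et al. (2025) states that on a Euclidean ball, the functions $\int(A^\top x+B)_+^m v\,d\pi$ with $v\in L^2(\pi)$ form the space $H^s$, and that the least $\|v\|_\pi$ is an equivalent norm. Covering the sphere by caps gives
$$\|Sv\|_{H^s}\lesssim\|v\|_\pi;\qquad\text{every }u\in H^s\text{ equals some }Sv\text{ on }\operatorname{supp}\tau,\text{ with }\|v\|_\pi\lesssim\|u\|_{H^s}.\tag{A.1}$$

For all $\varepsilon,D>0$ and large $n$,
$$|x-y|\le n^{-\varepsilon}\quad\Longrightarrow\quad|\tau\rho(x)-\tau\rho(y)|\le n^{-\varepsilon/2}\{\tau\rho(x)+n^{-D}\}.\tag{A.2}$$
To see this, write $\tau\rho=\chi^j$ with $\chi$ smooth. If $\chi(x)\ge n^{-\varepsilon/3}$, the relative change is $O(n^{-2\varepsilon/3})$. Otherwise both values are $O(n^{-j\varepsilon/3})$, and we take $j$ large.

We repeatedly use $\eta\ge n^{-C}$, $n^c\le N\le n^{-c}K$ and $K\le n^{1-\delta}$.

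### A.2 A symmetric form of the normal equations

Let $Z$ be the disjoint union of two copies of $\mathbb S^d$: the inputs $x,y$ and the weights $\theta$. Set
$$J(x,\theta)=-J(\theta,x)=\eta^{-1/2}(\theta\cdot x)_+^m ,$$
and set $J=0$ when both arguments lie in the same copy. Write $J_z=J(z,\cdot)$.

Let $\nu'=(\mu',\pi')$ be a nonnegative measure on $Z$ of bounded mass. The operator
$$J\nu':u\mapsto\int J(\cdot,z)u(z)\,\nu'(dz)$$
is skew-adjoint on $L^2(\nu')$. Hence $U+J\nu'U=H$ has a unique bounded solution for every bounded $H$, and $\|U\|_\infty\lesssim\eta^{-1/2}\|H\|_\infty$.

Let $G_{\nu'}(\cdot,z)$ be the solution for $H=J(\cdot,z)$. Let $U_{\nu'}[u]$ be the solution for $H=\eta^{-1/2}u$ on the inputs and $H=0$ on the weights. Define
$$\mathcal A_{\nu'}=I+\int J_y\otimes J_y\,\mu'(dy)\ \text{ on }L^2(\pi'),\qquad
\mathcal B_{\nu'}=I+\int J_\theta\otimes J_\theta\,\pi'(d\theta)\ \text{ on }L^2(\mu').$$
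Eliminating one copy from the equations gives
$$\begin{gathered}
G_{\nu'}(x,y)=\langle J_x,\mathcal A_{\nu'}^{-1}J_y\rangle,\qquad
G_{\nu'}(\theta,\theta')=\langle J_\theta,\mathcal B_{\nu'}^{-1}J_{\theta'}\rangle,\\
G_{\nu'}(x,\theta)=-G_{\nu'}(\theta,x)=J(x,\theta)-\int G_{\nu'}(x,y)J(y,\theta)\,\mu'(dy).
\end{gathered}\tag{A.3}$$

For solutions with the same $H$, we have the resolvent identities
$$U_{\nu'}=H-G_{\nu'}\nu'H,\qquad U_{\nu''}-U_{\nu'}=-G_{\nu'}(\nu''-\nu')U_{\nu''}.\tag{A.4}$$
Skew-adjointness also gives
$$\|U_{\nu'}\|_{\nu'}^2=\min_v\big\{\|v\|_{\nu'}^2+\|H-J\nu'v\|_{\nu'}^2\big\},\qquad
\|G_{\nu'}(\cdot,z)\|_{\nu'}^2=G_{\nu'}(z,z).\tag{A.5}$$
For the first identity, both sides equal $\langle H,(I-(J\nu')^2)^{-1}H\rangle$. For the second, pair the equation for $G_{\nu'}(\cdot,z)$ with that function.

Let $w=\tau$ on the inputs and $w=1$ on the weights. The population and empirical measures are
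$$\nu=(\mu,\pi),\qquad\widehat\nu=(\widehat\mu,\widehat\pi)=\sum_{j\le n+K}a_j\delta_{z_j},\qquad a_j=\frac{w(z_j)}{n_j}.$$
Here $(z_j,n_j)$ is $(X_i,n)$ for an observation and $(\theta_k,K)$ for a neuron. Quantities without a subscript refer to $\nu$, and quantities with a hat refer to $\widehat\nu$. Put $\overline U[u]=\mathbb E\widehat U[u]$.

In this notation,
$$\widehat G(x,y)=g_K(x)^\top\widehat\Gamma_K^{-1}g_K(y),\qquad
\sqrt\eta\,\widehat G(x,\theta_k)=\lambda[\widehat\Gamma_K^{-1}g_K(x)]_k .$$
With $W(z)=\sigma\sum_{i\le n}a_i\widehat G(z,X_i)e_i$, the normal equations give
$$\widehat h_K(x)-h(x)=-\sqrt\eta\,\widehat U[h](x)+W(x),\qquad
K\widehat\beta_{K,k}=\widehat U[h](\theta_k)-\eta^{-1/2}W(\theta_k).\tag{A.6}$$

The kernels above and $\widehat U[h]$ are bounded by $n^C$ and are Lipschitz with constant $n^C$. The same holds for $W$ and the scores on an overwhelming event. Pointwise $\prec$ bounds are therefore uniform, by a polynomial net and a union bound. Likewise, exceptional events contribute less than any power of $n$ to the expectations below. We use both facts without further comment.

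### A.3 Stability

**Lemma A.1.** The following statements hold on an overwhelming event.

(a) For all arguments, each of
$$w(z)G(z,z),\qquad w(z)\widehat G(z,z),\qquad \tau(x)G_{\mu,\widehat\pi}(x,x),\qquad G_{\widehat\mu,\pi}(\theta,\theta)$$
is at most $CN$.

(b) In the order of quadratic forms, $\widehat{\mathcal A}$ lies between $(1\pm n^{-c})\mathcal A_{\mu,\widehat\pi}$, and $\widehat{\mathcal B}$ lies between $(1\pm n^{-c})\mathcal B_{\widehat\mu,\pi}$.

(c) $\sqrt{w(z)}\,|G(z,x)|\lesssim N$ for $x\in\mathcal X_0$ and $z\in Z$.

*Proof.* Every slab $\{|\theta\cdot x|\le Cb\}$, in either variable, has $\nu$-measure $O(b)$. By Chernoff's bound and a $b$-net, the same holds for $\widehat\nu$ on an overwhelming event.

Fix an input $x$ with $\tau(x)\ge\eta$. Rescale a kernel with vanishing moments in the gnomonic chart at $x$. By (A.2), this gives a function $v_x$, supported within distance $b$ of $x$, such that
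$$\|v_x\|_\mu^2\lesssim N/\tau(x),\qquad\|v_x\|_{L^1(\mu)}\lesssim1,\qquad\int Pv_x\,d\mu=P(x)$$
for all homogeneous polynomials $P$ of degree $m$. The residual $R_x=J(\cdot,x)-J\mu v_x$ is supported in a slab, and
$$|R_x|\lesssim b^m\eta^{-1/2}=b^{-(d+1)/2}.$$
By (A.5), $\tau(x)G_{\mu,\pi'}(x,x)\lesssim N$ for $\pi'\in\{\pi,\widehat\pi\}$. If $\tau(x)<\eta$, the same bound follows from $G_{\mu,\pi'}(x,x)\le1/\eta$.

Next fix a weight $\theta$. Convolve $t_+^m$ with a smooth compactly supported kernel of bandwidth $b$ that reproduces polynomials of degree $m$, and evaluate at $t=\theta\cdot x$. The resulting function differs from $(\theta\cdot x)_+^m$ by $O(b^m)$, and only on a slab. Its squared $H^j$ norm is $O(b^{2m+1-2j})$ for integers $j\ge m+1$. By interpolation, its squared $H^s$ norm is $O(N)$. Now (A.1) and (A.5) give $G_{\mu',\pi}(\theta,\theta)\lesssim N$ for $\mu'\in\{\mu,\widehat\mu\}$.

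Given the neurons, the matrices $\tau(X_i)\mathcal A_{\mu,\widehat\pi}^{-1/2}(J_{X_i}\otimes J_{X_i})\mathcal A_{\mu,\widehat\pi}^{-1/2}$ are i.i.d. and positive semidefinite. Their norms are $O(N)$, and their mean has norm at most one. The matrix Bernstein inequality (Tropp, 2012) bounds the deviation of their average by $O_\prec(\sqrt{N/n})$. Conditioning instead on the design gives a deviation $O_\prec(\sqrt{N/K})$ for $\widehat{\mathcal B}$. All these matrices have dimension at most $n$. This proves (b), and (A.3) completes (a).

For an input $z$, part (c) follows from (a) and positive semidefiniteness. For a weight $\theta$, put $k=v_x-G(\cdot,x)$ on the inputs. Then $G(\theta,x)=R_x(\theta)+\langle J_\theta,k\rangle_\mu$, and
$$\langle k,\mathcal Bk\rangle=\|k\|_\mu^2+\|G(\cdot,x)-R_x\|_\pi^2\lesssim N .$$
Hence $|\langle J_\theta,k\rangle|^2\le G(\theta,\theta)\langle k,\mathcal Bk\rangle\lesssim N^2$. Finally, $b^{-(d+1)/2}\le N$. ∎

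Let $\widehat U_{-j}$ denote the solution after deleting atom $j$, and put $\ell_j=a_j\widehat G(z_j,z_j)$. Lemma A.1 gives $\ell_j\lesssim N/n_j$, and (A.4) gives
$$\widehat U-\widehat U_{-j}=-a_j\widehat G(\cdot,z_j)\widehat U_{-j}(z_j),\qquad
\widehat U_{-j}(z_j)=\frac{\widehat U(z_j)}{1-\ell_j}.\tag{A.7}$$

**Lemma A.2.** For $u\in H^s$, we have $\|U[u]\|_\nu+\|\overline U[u]\|_\nu\lesssim\|u\|_{H^s}$. If a deterministic function $\psi$ is supported on one copy, and that copy has $n_*\in\{n,K\}$ atoms, then
$$\Big|\mathbb E\int\psi\,\widehat U[u]\,d(\widehat\nu-\nu)\Big|\lesssim\frac N{n_*}\|\psi\|_\nu\|u\|_{H^s}.$$

*Proof.* Normalize $\|u\|_{H^s}=1$. By (A.1) and (A.5), $\|U_{\nu'}[u]\|_{\nu'}\lesssim1$ for $\nu'=(\mu,\pi)$ and for $\nu'=(\widehat\mu,\pi)$. Since $\|U_{\nu'}[u]\|_{\nu'}^2=\eta^{-1}\langle u,\mathcal B_{\nu'}^{-1}u\rangle$, Lemma A.1(b) gives $\|\widehat U\|_{\widehat\nu}\lesssim1$.

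Sum over the atoms in the given copy. Independence gives
$$\mathbb E\int\psi\widehat U\,d\nu=\mathbb E\sum_ja_j\psi(z_j)\widehat U_{-j}(z_j)+\frac1{n_*}\mathbb E\sum_j\int\psi\,(\widehat U-\widehat U_{-j})\,d\nu .$$
By (A.7) and Cauchy–Schwarz, the first term differs from $\mathbb E\int\psi\widehat U\,d\widehat\nu$ by $O(N\|\psi\|_\nu/n_*)$.

Over the copy containing $z_j$, (A.3) and Lemma A.1(b) give $\int\widehat G(z,z_j)^2\,\nu(dz)\le2\widehat G(z_j,z_j)$. The second term is therefore $O(\sqrt N\|\psi\|_\nu/n_*)$. This proves the displayed bound. Since $|\mathbb E\int\psi\widehat U\,d\widehat\nu|\lesssim\|\psi\|_\nu$, duality gives the bound for $\overline U$. ∎

**Lemma A.3.** For $x\in\mathcal X_0$,
$$\|\widehat G(\cdot,x)-G(\cdot,x)\|_{\widehat\nu}\prec N/\sqrt K,\qquad
\widehat G(x,x)-G(x,x)\prec N\sqrt{N/K}.$$

*Proof.* Put $u=G(\cdot,x)$, $F=\widehat G(\cdot,x)-u$ and $\zeta=\widehat\nu-\nu$. Then $F+J\widehat\nu F=-J\zeta u$, so $F=-\widehat G\zeta u$. Using antisymmetry of $J$,
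$$\|F\|_{\widehat\nu}^2=\int u\,(J\widehat\nu F)\,d\zeta=-\int uF\,d\zeta=\iint u(z)\widehat G(z,z')u(z')\,\zeta(dz)\zeta(dz').$$
The two mixed blocks cancel by (A.3). By Lemma A.1(b), the input block is at most
$$2\Big\|\mathcal A_{\mu,\widehat\pi}^{-1/2}\int u(y)J_y\,(\widehat\mu-\mu)(dy)\Big\|^2 .$$
Given the neurons, the vector inside the norm is a centered average of $n$ i.i.d. vectors. By Lemma A.1, they have second moment $O(N^2)$ and norm $O(N^{3/2})$. Bernstein's inequality in Hilbert space bounds the average by $O_\prec(N/\sqrt n)$. The same argument, given the design, gives $O_\prec(N/\sqrt K)$ for the weight block.

The scalar Bernstein inequality gives $\|u\|_{\widehat\nu}^2-\|u\|_\nu^2\prec N\sqrt{N/K}$. The second assertion now follows from (A.5). ∎

## Appendix B. The mean of the error

Let $\mathcal P_L$ be the space of spherical polynomials of degree at most $L\ge1$, with the norm of $L^2(\pi)$. It is rotation invariant and has dimension $O(L^d)$. For a unit vector $u\in\mathcal P_L$, we have $\|u\|_{H^s}\lesssim L^s$, and the derivatives of $u$ of order $j$ are $O(L^{j+d/2})$. These facts, Jackson's theorem and the Funk–Hecke formula can be found in Dai and Xu (2013).

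**Lemma B.1.** Fix $\varepsilon,D>0$. For large $n$ and each $z\in Z$, there is a polynomial $\Omega\mapsto\mathsf T_z(\Omega)$ on the skew-symmetric matrices, with values in the dual of $C(\mathbb S^d)$, such that
$$\big|\overline U[u](e^\Omega z)-\mathsf T_z(\Omega)[u\circ e^\Omega]\big|\le n^{-D}\|u\|_\infty\qquad\text{whenever }\|\Omega\|\le n^{-\varepsilon}.$$
Its degree is bounded independently of $n$ and $z$. The same holds with $U$ in place of $\overline U$.

*Proof.* Put $R=e^\Omega$ and $u'=u\circ R$. Let $\widehat\mu_R$ and $\mu_R$ be the images of $\widehat\mu$ and $\mu$ under $R^{-1}$. The kernel $J$ and the law of the neurons are rotation invariant. Hence
$$\overline U[u](Rz)=\mathbb E\,U_{\widehat\mu_R,\widehat\pi}[u'](z).$$
The solution on the right is given by
$$U(x)=\eta^{-1/2}\Big\{u'(x)-\Big\langle J_x,\;\mathcal A_{\widehat\mu_R,\widehat\pi}^{-1}\int u'(y)J_y\,\widehat\mu_R(dy)\Big\rangle\Big\},\qquad
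U(\theta)=\int J(y,\theta)U(y)\,\widehat\mu_R(dy).$$

Write $\mathcal A_1=\mathcal A_{\mu,\widehat\pi}$ and $\mathcal A_{\widehat\mu_R,\widehat\pi}=\mathcal A_1^{1/2}(I+\mathcal D)\mathcal A_1^{1/2}$. By rotation invariance, Lemma A.1(b) compares $\mathcal A_{\widehat\mu_R,\widehat\pi}$ with $\mathcal A_{\mu_R,\widehat\pi}$. By (A.2),
$$|\mu_R-\mu|\le n^{-\varepsilon/2}(\mu+\eta\pi),$$
and $\eta\|J_y\|^2\le1$. It follows that $\|\mathcal D\|\le n^{-c(\varepsilon)}$ on an overwhelming event, for some $c(\varepsilon)>0$. Also $\|\mathcal D\|\le n^C$ always.

We may therefore replace $(I+\mathcal D)^{-1}$ by a Neumann sum of fixed length. If that length is large enough, the expectation changes by at most $n^{-D}\|u\|_\infty/2$. The result is a polynomial of fixed degree in $\widehat\mu_R$. Its expectation is a sum of a bounded number of terms of the form
$$\int F(y_1,\dots,y_l)\prod_{i\le l}(\tau^{j_i}\rho)(Ry_i)\,d\pi^{\otimes l},\qquad j_i\ge1 .$$
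Here $F$ is linear in $u'$, is bounded by $n^C\|u'\|_\infty$, and has no other dependence on $R$.

Each $\tau^{j}\rho$ is a fixed smooth function on the sphere. Expanding the product in $\Omega$ to a sufficiently high fixed order completes the proof. For $U$, use $\pi$ and $\mu_R$ in place of $\widehat\pi$ and $\widehat\mu_R$. ∎

The inequality in the lemma implies $\|\mathsf T_z(\Omega)\|\lesssim1/\eta$. For $v\perp z$, the choice $\Omega=vz^\top-zv^\top$ gives $e^\Omega z=\exp_zv$. Expanding $u\circ e^\Omega$ in $\Omega$ as well, we obtain the following consequence.

**(LP)** Fix $\varepsilon,D>0$, and let $u$ be a unit vector of $\mathcal P_L$ with $L\le n$. On every ball of radius $n^{-\varepsilon}/L$, the function $\overline U[u]$ is within $n^{-D}$ of a polynomial of bounded degree in normal coordinates at the center.

**Lemma B.2.** The following bounds hold uniformly in $L$ and in unit vectors $u\in\mathcal P_L$.

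(a) $\sqrt{w(z)}\,\big(|\overline U[u](z)|+|U[u](z)|\big)\prec L^{s+d/2}$ for $z\in Z$.

(b) $|\overline U[u](x)|\prec L^{s+d/2}\{(bL)^s+N/n\}$ for $x\in\mathcal X_0$ and $L\le1/b$.

*Proof.* (a) Let $\Lambda(z)$ be the norm of the functional $u\mapsto\overline U[u](z)$ on $\mathcal P_L$. Summing Lemma A.2 over an orthonormal basis gives
$$\int\Lambda^2\,d\nu\lesssim L^{2s+d}.$$
Rotations act isometrically on $\mathcal P_L$. By Lemma B.1, $\Lambda(e^\Omega z)$ is therefore within $Cn^{-D}L^{d/2}$ of the norm of $\mathsf T_z(\Omega)$ on $\mathcal P_L$. The latter is the norm of a Hilbert-valued polynomial of bounded degree. Equivalence of norms for such polynomials yields
$$\Lambda(z)^2\lesssim n^{d\varepsilon}\int_{B(z,n^{-\varepsilon})}\Lambda^2\,d\pi+n^{-2D}L^d .\tag{B.1}$$
If $w(z)\ge\eta^2$, then (A.2) gives $d\nu\asymp w(z)\,d\pi$ on this ball, and the claim follows. Otherwise use $\Lambda\lesssim L^{d/2}/\eta$. The argument for $U$ is identical.

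(b) Let $\mathcal X_1$ be a compact neighborhood of $\mathcal X_0$ inside $\{\tau>0\}$. By (B.1) and summation over a basis, it suffices to prove
$$\|\overline U[u]\|_{L^2(\mathcal X_1)}\prec L^s\{(bL)^s+N/n\}.\tag{B.2}$$

Put $t=n^{-\varepsilon}/L$. Choose a smooth zonal kernel $k(x,y)$, supported where the distance is at most $t$, that reproduces the polynomials in (LP) at $x$. It is obtained by rescaling a radial kernel with vanishing moments and dividing by the Jacobian of the exponential map. Its derivatives of order $j$ are $O(t^{-d-j})$.

For a unit vector $\phi\in L^2(\mathcal X_1)$, set
$$\psi(y)=\frac1{\tau\rho(y)}\int k(x,y)\phi(x)\,\pi(dx).$$
Schur's test and interpolation give $\|\psi\|_\pi\lesssim1$ and $\|\psi\|_{H^s}\lesssim t^{-s}$. By (LP) and Lemma A.2,
$$\int\phi\,\overline U[u]\,d\pi=\int\psi\,\overline U[u]\,d\mu+O(n^{-D})=\mathbb E\int\psi\,\widehat U[u]\,d\widehat\mu+O(L^sN/n).$$

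Write $\psi=Sv$ on $\operatorname{supp}\tau$, with $\|v\|_\pi\lesssim t^{-s}$. The equation for $\widehat U$ on the weights gives
$$\int\psi\,\widehat U[u]\,d\widehat\mu=\sqrt\eta\int v(\theta)\,\widehat U[u](\theta)\,\pi(d\theta).$$
By Lemma A.2, its expectation is $O(b^st^{-s}L^s)$. This proves (B.2). ∎

From now on, write $\widehat U=\widehat U[h]$ and $\overline U=\overline U[h]$. Let $f$ be the restriction of $\overline U$ to the weights, and put $\|u\|_*=\sup_Z\sqrt w\,|u|$.

**Lemma B.3.**

(a) $\|\overline U\|_*\prec1$.

(b) $|\overline U(x)|\prec n^{-c}\sqrt{N/K}$ for $x\in\mathcal X_0$.

(c) For each small $\varepsilon>0$ there is $c_\varepsilon>0$ such that, for large $n$, $|f(\theta)-f(\theta')|\le n^{-c_\varepsilon}$ whenever $|\theta-\theta'|\le n^{-\varepsilon}$.

(d) $\big|\int G(x,\theta)f(\theta)\,\pi(d\theta)\big|\prec n^{-c}\sqrt N$ for $x\in\mathcal X_0$.

*Proof.* Decompose $h=\sum_Lh_L$ over dyadic $L$, with $h_L\in\mathcal P_L$ and $\|h_L\|_\pi\lesssim L^{-p}$. Put $\gamma=p-s-d/2$. Assumptions 3 and 4 give
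$$\gamma>\gamma_0:=\frac s{1+r}-\frac d2\in(0,s),\qquad\sqrt{N/K}=b^{\gamma_0}.$$
Summing Lemma B.2(a) proves (a). Using Lemma B.2(b) for $L\le1/b$ gives
$$|\overline U(x)|\prec b^{\min(\gamma,s)}+N/n ,$$
which proves (b).

For (c), the blocks with $L>n^{\varepsilon/4}$ contribute $O_\prec(n^{-\gamma\varepsilon/4})$. Each remaining block is $O_\prec(1)$. By (LP), it is within $n^{-1}$ of a polynomial of bounded degree on balls of radius $n^{-\varepsilon/2}$. Its oscillation over distance $n^{-\varepsilon}$ is thus $O_\prec(n^{-\varepsilon/2})$. There are $O(\log n)$ such blocks.

For (d), fix $\varepsilon$ so small that $L=\lceil n^\varepsilon\rceil$ satisfies $L^{s+d/2}\le N^{1/4}$. By (c) and Jackson's theorem, some $v\in\mathcal P_L$ has $\|f-v\|_\infty\lesssim n^{-c_\varepsilon}$. The contribution of $f-v$ is $O(n^{-c_\varepsilon}\sqrt N)$, by (A.5). The Funk–Hecke formula gives $Sv\in\mathcal P_L$. Hence, by Lemma B.2(a),
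$$\int G(x,\theta)v(\theta)\,\pi(d\theta)=U[Sv](x)\prec N^{1/4}.\qquad∎$$

## Appendix C. Proof of Theorem 3.1

Define
$$\xi_i=\sigma a_iG(x,X_i)e_i,\qquad
\xi_{n+k}=\frac{\sqrt\eta}K\Big\{G(x,\theta_k)f(\theta_k)-\int G(x,\theta)f(\theta)\,\pi(d\theta)\Big\}.$$
Lemmas A.1(c) and B.3(a) give $|\xi_i|\lesssim\sigma(N/n)|e_i|$ and $|\xi_{n+k}|\prec\sqrt\eta\,N/K$. This proves part (iii).

We use the following moment inequality. Let $F$ be a function of independent variables, and let $F_{-j}$ be any function that does not depend on the $j$th. For $q\ge2$,
$$\|F-\mathbb EF\|_{L^q}\le C_q\Big\|\Big(\sum_j(F-F_{-j})^2\Big)^{1/2}\Big\|_{L^q}.\tag{C.1}$$
Indeed, the Doob martingale differences of $F$ are $(\mathbb E_j-\mathbb E_{j-1})(F-F_{-j})$. Apply Burkholder's (1973) square function inequality. Then apply Stein's (1970) inequality, which states that $\|(\sum_j|\mathbb E_jY_j|^2)^{1/2}\|_{L^q}\le C_q\|(\sum_j|Y_j|^2)^{1/2}\|_{L^q}$ for any filtration.

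**Step 1: a uniform bound.** By (A.7), (A.5) and Lemma A.1,
$$w(z)\sum_j(\widehat U-\widehat U_{-j})(z)^2\lesssim\frac{\|\widehat U\|_*^2}K\,w(z)\widehat G(z,z)\lesssim\frac NK\|\widehat U\|_*^2 .$$
Suppose that $\|\widehat U\|_*\prec\Phi$ for a deterministic $\Phi\ge1$. Then (C.1) gives $\|\widehat U-\overline U\|_*\prec\sqrt{N/K}\,\Phi$. By Lemma B.3(a), $\|\widehat U\|_*\prec1+n^{-c}\Phi$. Starting at $\Phi=n^C$ and iterating a fixed number of times yields
$$\|\widehat U\|_*\prec1,\qquad\|\widehat U-\overline U\|_*\prec\sqrt{N/K}.\tag{C.2}$$

**Step 2: the approximation error.** Apply (C.1) to
$$F=\widehat U(x)+\frac1K\sum_kG(x,\theta_k)f(\theta_k).$$
Define $F_{-j}$ by deleting atom $j$ wherever it occurs. Deleting neuron $k$ changes $F$ by
$$\frac1K\Big\{\frac{\widehat G(x,\theta_k)\widehat U(\theta_k)}{1-\ell_{n+k}}-G(x,\theta_k)f(\theta_k)\Big\}.$$
By Lemma A.3 and (C.2), the squares of these changes sum to $O_\prec(N^2/K^2)$. By (A.7), the squared changes from deleting observations sum to $O_\prec(N/n)$. Thus
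$$F-\mathbb EF\prec N/K+\sqrt{N/n}\lesssim n^{-c}\sqrt{N/K}.$$
Together with Lemma B.3(b), this gives
$$-\sqrt\eta\,\widehat U(x)=\sum_k\xi_{n+k}+O_\prec\big(n^{-c}\sqrt{\eta N/K}\big).\tag{C.3}$$

**Step 3: the noise and the scores.** Condition on the design and the neurons. Rosenthal's inequality and Lemmas A.1 and A.3 give
$$\|W\|_*\prec\sigma\sqrt{N/n},\qquad W(x)-\sum_{i\le n}\xi_i\prec\sigma\sqrt{N/n}\,\sqrt{N/K}.$$
With (A.6) and (C.3), this proves the first bound in part (i).

By (A.6), the scores are
$$\widehat\xi_i=a_i\widehat G(x,X_i)\{\sigma e_i+\sqrt\eta\,\widehat U(X_i)-W(X_i)\},\qquad
\widehat\xi_{n+k}=\frac{\widehat G(x,\theta_k)}K\{\sqrt\eta\,\widehat U(\theta_k)-W(\theta_k)\}.$$
Use $\max_i|e_i|\prec1$, (C.2), and Lemmas A.3 and B.3(d). We obtain
$$\Big(\sum_{i}(\widehat\xi_i-\xi_i)^2\Big)^{1/2}\prec\sqrt{\frac Nn}\Big\{\sigma\sqrt{\frac NK}+\sqrt\eta\Big\},$$
$$\Big(\sum_{k}(\widehat\xi_{n+k}-\xi_{n+k})^2\Big)^{1/2}\prec\sqrt{\frac NK}\Big\{n^{-c}\sqrt\eta+\sigma\sqrt{\frac Nn}\Big\}.$$
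Since $K\le n^{1-\delta}$, both bounds are $O(n^{-c}\Sigma_K)$. This completes part (i).

**Step 4: the observation variance.** Both upper bounds in part (ii) follow from (A.5) and Lemmas A.1 and B.3(a).

For the lower bound on $V^{\rm obs}$, take a smooth bump $\psi$ of radius $t=C_1b$ with $\psi(x)=1$. Write $\psi=Sv$ on $\operatorname{supp}\tau$, with $\|v\|_\pi\lesssim t^{d/2-s}$. By (A.3),
$$1=\int G(x,y)\psi(y)\,\mu(dy)+\sqrt\eta\int G(x,\theta)v(\theta)\,\pi(d\theta).$$
The last term is $O(C_1^{d/2-s})$, so it is at most $1/2$ for a large constant $C_1$. Cauchy–Schwarz then gives
$$\int_{B(x,t)}G(x,y)^2\,\mu(dy)\gtrsim N .$$
Hence $V^{\rm obs}\gtrsim\sigma^2N/n$. Together with (A.5) and Lemma A.3, this also shows that, on an overwhelming event,
$$\widehat G(x,x)\asymp G(x,x)\asymp N\qquad\text{for }x\in\mathcal X_0.\tag{C.4}$$

**Step 5: the neuron variance.** Suppose that $|\partial^\alpha h(x)|\ge1/M$ for some $|\alpha|=m+1$. We first find a cap on which $|f|$ is bounded below.

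The equation for $\widehat U$ on the inputs gives
$$\mathbb E\int(\theta\cdot y)_+^m\,\widehat U(\theta)\,\widehat\pi(d\theta)=h(y)-\sqrt\eta\,\overline U(y).$$
By Lemmas A.2 and B.3(a), $|Sf-h|\le n^{-c}$ on a fixed neighborhood of $\mathcal X_0$.

Return briefly to Euclidean coordinates. Convolve this approximate identity with a mollifier of radius $t=n^{-\varepsilon}$, where $\varepsilon$ is small, and apply $\partial^\alpha$ at $x$. The error contributes $O(n^{-c}t^{-m-1})=o(1)$. The contribution of $h$ is $\partial^\alpha h(x)+o(1)$, because $p>m+1+d/2$. The contribution of a neuron is $O(1/t)$ and vanishes outside the slab $\{|\theta\cdot x|\le Ct\}$, which has measure $O(t)$.

It follows that $|f|\gtrsim1$ somewhere in this slab. By Lemma B.3(c), $|f|\gtrsim1$ throughout a cap $\mathcal C$ of radius $t$ whose center is orthogonal to $x$.

We now bound $G(x,\cdot)$ from below on $\mathcal C$. By (A.3) and (A.1),
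$$\sqrt\eta\,G(x,\theta)=(\theta\cdot x)_+^m-Q(\theta),\qquad\|Q\|_{H^s}\lesssim\|G(x,\cdot)\|_\mu\lesssim\sqrt N .$$
Use $u=\theta\cdot x$ as one of the smooth coordinates on $\mathcal C$. Take a finite difference in $u$ of a fixed order greater than $s$, with step $a\ll t$. On the concentric cap of half the radius, the difference of $u_+^m$ has $L^2$ norm of exact order $a^{m+1/2}t^{(d-1)/2}$. The difference of $Q$ has norm $O(a^s\sqrt N)$.

Choose $a=c_1bt^{(d-1)/d}$ with $c_1$ small. The second quantity is then at most half the first. Consequently,
$$\|G(x,\cdot)\|_{L^2(\mathcal C)}\gtrsim b^{-s}a^{m+1/2}t^{(d-1)/2}\gtrsim n^{-C\varepsilon}\sqrt N ,$$
where the exponent $C$ depends only on $d$ and $m$.

Thus $\int G(x,\theta)^2f(\theta)^2\,\pi(d\theta)\gtrsim n^{-2C\varepsilon}N$. For small $\varepsilon$, the squared mean is negligible by Lemma B.3(d). Since $\varepsilon$ is arbitrary, $\eta N/K\prec V^{\rm neu}$. ∎

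## Appendix D. Proofs for Section 4

We use three results for random vectors of dimension $P\ge3$.

- **Gaussian approximation** (Chernozhukov et al., 2017, Proposition 2.1). Let $\zeta_1,\dots,\zeta_l$ be independent and centered. Suppose that, in each coordinate $t$, $\sum_j\mathbb E\zeta_{jt}^2=1$, $\sum_j\mathbb E|\zeta_{jt}|^{2+k}\le\Delta^k$ for $k=1,2$, and $\mathbb E\exp(|\zeta_{jt}|/\Delta)\le2$. On rectangles, the law of $\sum_j\zeta_j$ differs from the Gaussian law with the same covariance by $O(\Delta^{1/3}\log^{7/6}(Pl))$.
- **Gaussian comparison** (Chernozhukov et al., 2015, Theorem 2). Suppose that two centered Gaussian vectors have unit variances and covariances within $\Delta<1$ entrywise. Their maximal absolute coordinates have Kolmogorov distance $O(\Delta^{1/3}\log^{2/3}(P/\Delta))$.
- **Anticoncentration** (Chernozhukov et al., 2017, Lemma A.1). Such a maximum lies in a given interval of length $\Delta$ with probability $O(\Delta\sqrt{\log P})$.

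*Proof of Theorem 4.1.* Let $c$ be the constant of Theorem 3.1. Write $t=(K,x)$, $\Sigma_t=\Sigma_K$ and $V_t=V^{\rm obs}+V^{\rm neu}$. Set $\xi_{n+k}(t)=0$ for $k>K$. The processes $\xi_j(\cdot)$ are then independent across $j$.

Theorem 3.1 and Rosenthal's inequality give
$$\sum_j\widehat\xi_j(t)\widehat\xi_j(t')=\sum_j\mathbb E[\xi_j(t)\xi_j(t')]+O_\prec(n^{-c}\Sigma_t\Sigma_{t'}).\tag{D.1}$$

We prove (iii) first. For each $K$, the hyperplanes of the neurons divide $\mathbb R^d$ into $O(K^d)$ cells. On each cell, $g_K$ is a polynomial of degree at most $m$, so the score vector stays in a subspace of dimension at most $\binom{d+m}m$. A union bound over cells and widths gives $\widehat q\lesssim\sqrt{\log n}$. Now (D.1) and (C.4) prove (iii). They also show that
$$\widehat\Delta_K(x)\asymp\frac{\sqrt{\eta N/K}}{\log n}\tag{D.2}$$
on an overwhelming event.

Replace $\mathcal X_0$ by an $n^{-D}$-net, with $D$ large. Let $\mathcal T$ be the set of pairs $t=(K,x)$, with $x$ in the net, for which
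$$V_t\ge n^{-c/2}\Sigma_t^2 .$$
This set is deterministic and has polynomial cardinality. If it is nonempty, let $T_0$ be the maximal absolute coordinate of the centered Gaussian vector with the covariance of $(\sum_j\xi_j(t)/\sqrt{V_t})_{t\in\mathcal T}$.

By Theorem 3.1(iii), the Gaussian approximation applies with $\Delta=Cn^{-3c/4}$. By Theorem 3.1(i) and (D.1), the studentized errors on $\mathcal T$ differ from these normalized sums by a negative power of $n$. Anticoncentration then shows that their maximal absolute value has Kolmogorov distance $O(n^{-c'})$ from $T_0$, for some $c'>0$.

The bootstrap vector on $\mathcal T$ is conditionally Gaussian with unit variances. By (D.1) and Gaussian comparison, its maximum also has conditional Kolmogorov distance $O(n^{-c'})$ from $T_0$, on an overwhelming event. Its quantile $\widehat q_{\mathcal T}$ therefore lies between the quantiles of $T_0$ of orders $1-\alpha\pm Cn^{-c'}$. Hence
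$$\mathbb P\big(|\widehat h_K(x)-h(x)|\le\widehat q_{\mathcal T}\widehat V_K(x)^{1/2}\text{ on }\mathcal T\big)=1-\alpha+O(n^{-c'}).\tag{D.3}$$

Under Assumption 5, Theorem 3.1(ii) gives $\Sigma_t^2\prec V_t$ everywhere. Thus $\mathcal T$ contains every pair in the net. The studentized errors and the normalized score vectors are Lipschitz with constant $n^C$, on an overwhelming event. For large $D$, passing from the net to $\mathcal X_0$ changes both suprema by $O_\prec(n^{-1})$. Anticoncentration and the argument for (D.3) prove (ii).

For (i), consider a pair in the net that lies outside $\mathcal T$. Since $V_t\gtrsim\sigma^2N/n$, such a pair must have $\Sigma_t^2\lesssim\eta N/K$. Theorem 3.1 and Rosenthal's inequality give
$$|\widehat h_K(x)-h(x)|\prec n^{-c/4}\sqrt{\eta N/K}.$$
By (D.2), this is at most half the margin on an overwhelming event. Pairs in $\mathcal T$ are covered by (D.3), because $\widehat q\ge\widehat q_{\mathcal T}$. The other half of the margin absorbs the discretization error. ∎

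*Proof of Corollary 4.2.* Coverage follows because Theorem 4.1(i) is simultaneous over $K$. For the length, apply Theorem 4.1(iii) at $K\asymp K_*$, where
$$\Sigma_K\asymp n^{-1/2}K^{(1+r)d/(4s)}\asymp n^{-1/2+d/(4p_r)}.\qquad∎$$

*Proof of Proposition 4.3.* (i) Theorem 3.1 and Lyapunov's theorem show that $\{\widehat h_K(x)-h(x)\}/\sqrt{V_t}$ is asymptotically standard normal. The same theorem gives
$$\widehat V_K^{\rm obs}(x)\prec\sigma^2N/n+n^{-2c}\Sigma_K^2 .$$
Under the stated restriction on $K$, this is $o(V_t)$ with a polynomial margin. Coverage therefore tends to zero.

(ii) Fix $x_0\in\mathcal X_0$ and a smooth bump $\psi$ with $\psi(0)=1$. Put
$$t=n^{-1/(2p)},\qquad h_n(x)=c_1n^{-1/2}t^{-d/2}\psi\big((x-x_0)/t\big).$$
For small $c_1$, we have $\|h_n\|_{H^p}\le M$. Also $n\,\mathbb E\,h_n(X)^2\lesssim1$, so the laws under $h_n$ are contiguous to those under $h=0$.

Under $h=0$, Theorems 3.1 and 4.1(iii) place both endpoints of the band at $x_0$, for the width $K\asymp K_*$, within $O_\prec(n^{-1/2+d/(4p_r)})$ of zero. On the other hand, $h_n(x_0)=c_1n^{-1/2+d/(4p)}$ is larger by a power of $n$. The band thus excludes $h_n(x_0)$ with probability tending to one under $h=0$. By contiguity, the same holds under $h_n$. ∎
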